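\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Everywhere empty second-order tangent sets:\\ a sharp dimension bound and
limits of second-order optimality conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ouyang, Ye and Zhang obtained second-order optimality conditions that allow the
outer second-order tangent set to be empty. We study how widespread this
emptiness can be and what it costs. For any closed subset of $\R^n$, $n\ge2$, the
points at which the second-order tangent set is empty in all nonzero directions
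form a set of topological dimension at most $n-2$. For $n\geq3$ we construct a
$C^1$ manifold of dimension $n-2$ consisting entirely of such points. Its
derivative can be given any modulus of continuity $\omega$ with
$\omega(t)/t\to\infty$ as $t\downarrow0$. On this manifold the necessary
conditions of Ouyang, Ye and Zhang do not depend on the Hessian of the objective.
Yet for a Baire-generic linear perturbation of any $C^2$ objective with
superlinear growth, an arbitrarily small change of the Hessian destroys the local
optimality of the minimizer. We also show that their chain rule inclusion for
asymptotic second-order tangent cones, which remains true for $C^{1,1}$ data, can
fail for each such $\omega$ at all feasible points and in all nonzero tangent
directions.

\vskip 10pt
\noindent{\bf Key words.}\quad second-order optimality condition, outer
second-order tangent set, asymptotic second-order tangent cone, topological
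dimension, modulus of continuity
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{P}
\min f(x)\quad{\rm s.t.}\quad g(x)\in K,
\end{equation}
with $f:\R^n\to\R$, $g:\R^n\to\R^m$ and a closed set $K\subseteq\R^m$. Its
feasible set is $C:=g^{-1}(K)$. Except where weaker smoothness is stated, $f$ and
$g$ are of class $C^2$.

The classical necessary conditions measure the curvature of the constraint by the
outer second-order tangent set $T^2$. See Bonnans and Shapiro \cite{BS} for convex
$K$, and Gfrerer, Ye and Zhou \cite{GYZ} and Benko et al.\ \cite{B1,B2} for
nonconvex $K$. These conditions say nothing when $T^2$ is empty. To cover that
case, Ouyang, Ye and Zhang \cite{OYZ} pair $T^2$ with Penot's asymptotic
second-order tangent cone $T''$ \cite{Penot}. If $\bar x$ is a local minimizer in
a direction $d\in T_C(\bar x)$ with $\nabla f(\bar x)d=0$, then by
\cite[Proposition 3.4]{OYZ}
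\begin{align}
\nabla f(\bar x)v&\ge0\qquad\forall v\in T''_C(\bar x;d),\label{N1}\\
\nabla f(\bar x)w+\nabla^2f(\bar x)(d,d)&\ge0\qquad\forall w\in T^2_C(\bar x;d).\label{N2}
\end{align}
Their multiplier rules follow from \eqref{N1}, \eqref{N2} and chain rules such as
\begin{equation}\label{chain}
\nabla g(\bar x)\big(T''_C(\bar x;d)\big)\subseteq T''_K(g(\bar x);\nabla g(\bar x)d).
\end{equation}

Two questions arise about the reach of this theory. First, the Hessian appears in
\eqref{N2} but not in \eqref{N1}, so it is still lost when $T^2$ is empty. Is this
loss confined to exceptional points? Second, \eqref{N1} and \eqref{chain} contain
only first derivatives, and the conclusion of \cite{OYZ} proposes an extension to
data that are not twice differentiable. How much smoothness do they need?

The usual examples of emptiness concern a single point; see
\cite[Example 3.29]{BS}, \cite[Examples 2.5 and 4.12]{OYZ} and, for analytic sets,
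\cite{Le}. The closest results we know come from real analysis. Kohn \cite{Kohn}
constructed a $C^1$ function that agrees with each $C^2$ function only on a null
set. This is weaker than what we need, since a single accumulation point of the
agreement set produces a second-order tangent. In fact every $C^1$ function on an
interval agrees with some $C^2$ function on an uncountable set (Olevski\u{\i}
\cite{Ol}). Hart and Kunen \cite{HK} gave a planar Cantor set that meets each
$C^2$ arc in a finite set; this example has dimension zero. Coman, Levenberg and
Poletsky \cite{CLP} gave smooth hypersurfaces that meet each \emph{analytic} curve
in a discrete set; being smooth, these have second-order tangents everywhere.

Our answers rest on the following construction (Theorem \ref{main}). For every
$k\ge1$ and $\gamma\in(0,1)$ there are $u_1,u_2\in C^{1,\gamma}(\R^k)$ and
$\mu,\delta>0$ such that
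\begin{equation}\label{intro}
\max_{i=1,2}\big\{u_i(y+h)-u_i(y)-\nabla u_i(y)h\big\}\ge\mu\|h\|^{2-\delta}
\end{equation}
for \emph{all} $y$ and all small $h$. A single function with this property would
be convex, hence twice differentiable almost everywhere, which is absurd. Two
functions suffice, however large $k$ is.

Call $x\in S$ a \emph{void point} of $S$ if $T_S^2(x;d)=\emptyset$ for all
$d\ne0$. We obtain the following results.
\begin{itemize}
\item The void points of a closed subset of $\R^n$, $n\geq 2$, have topological
dimension at most $n-2$ (Theorem \ref{bound}). For $n\ge3$ there is a $C^1$
manifold $M$ of dimension $n-2$ all of whose points are void (Corollary
\ref{void}). The bound is also attained on the boundary of a convex set
(Proposition \ref{convex}).
\item Take $K=M$, $g(x)=x$ and any $C^2$ objective with superlinear growth. For a
residual set of linear perturbations, the minimizer ceases to be locally optimal
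after an arbitrarily small change of the Hessian, while the necessary conditions
of \cite{OYZ} continue to hold (Theorem \ref{gap}).
\item Statements \eqref{N1} and \eqref{chain} extend to $C^{1,1}$ data. For
$n\ge3$ and any modulus $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$,
they fail for $C^{1,\omega}$ data. Two equality constraints with linearly
independent gradients give a counterexample at every feasible point and in every
nonzero tangent direction (Proposition \ref{C11} and Theorem \ref{smooth}).
\end{itemize}

Several ideas are borrowed. The counting in Lemma \ref{ridge} is modelled on the
covering argument in Kolmogorov's superposition theorem \cite{Kol}. Adding ever
faster periodic perturbations goes back to Nash \cite{Nash}, and \eqref{intro} is
in the spirit of Assouad's embedding theorem \cite{As}. The dimension bound is a
reduction to a one-variable theorem of Agronsky, Bruckner, Laczkovich and Preiss
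\cite{ABLP}. Category arguments like the one in Theorem \ref{gap} are familiar
from the study of typical convex surfaces \cite{Zam}.

Section 2 fixes notation and collects the tools. Section 3 contains the
construction and the dimension bound. Section 4 applies them to problem \eqref{P}.

\section{Notations and Preliminary Results}
We use Euclidean norms and the induced matrix norms. We write $A\succeq B$ if
$A-B$ is positive semidefinite. The first-order remainder of a differentiable
mapping $\varphi$ is
$$R_\varphi(y,h):=\varphi(y+h)-\varphi(y)-\nabla\varphi(y)h.$$
An \emph{admissible modulus} is a nondecreasing function
$\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)/t\to\infty$ as $t\downarrow0$.
Examples are $t^\gamma$ with $0<\gamma<1$ and, near zero, $t\log\log(1/t)$. A
$C^1$ mapping $\varphi$ is of class $C^{1,\omega}$ if
$\|\nabla\varphi(y)-\nabla\varphi(y')\|$ is at most a constant multiple of
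$\omega(\|y-y'\|)$. We write $C^{1,\gamma}$ when $\omega(t)=t^\gamma$, and
$C^{1,1}$ when $\nabla\varphi$ is locally Lipschitz. A set is \emph{residual} if
it contains a countable intersection of dense open sets.

\subsection{Second-Order Tangent Sets}
The contingent cone to $S$ at $x$ is denoted by $T_S(x)$.

\begin{definition}[Second-Order Tangent Sets \cite{BS,Penot}]
Let $S\subseteq\R^n$ be closed, $x\in S$ and $d\in\R^n$. We put
\begin{align*}
T_S^2(x;d)&:=\{w\mid\exists\,t_\nu\downarrow0,\ w_\nu\to w:\
x+t_\nu d+\tfrac12t_\nu^2w_\nu\in S\},\\
T''_S(x;d)&:=\{w\mid\exists\,t_\nu,r_\nu\downarrow0,\ t_\nu/r_\nu\to0,\ w_\nu\to w:\
x+t_\nu d+\tfrac12t_\nu r_\nu w_\nu\in S\}.
\end{align*}
\end{definition}

Both sets are empty if $d\notin T_S(x)$. Since bounded sequences have convergent
subsequences,
\begin{equation}\label{empty}
T^2_S(x;d)=\emptyset\iff\dist(x+td,S)/t^2\to\infty\quad\text{as }t\downarrow0.
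\end{equation}
We denote the set of void points of $S$ by $V(S)$, and we call $S$ \emph{void} if
$V(S)=S$.

As in \cite{OYZ}, a directional neighborhood of $\bar x$ in direction $d$ is a set
$$\big\{\bar x+w\ \big|\ \|w\|\le\rho,\ \big\|\|d\|w-\|w\|d\big\|\le\rho\|w\|\|d\|\big\},
\qquad\rho>0.$$
A point $\bar x\in C$ is a local minimizer in direction $d$ if it minimizes $f$
over the feasible points of such a neighborhood. The metric subregularity
constraint qualification (MSCQ) holds in direction $d$ if
$\dist(x,C)\le\kappa\dist(g(x),K)$ on such a neighborhood for some $\kappa$.

\subsection{Dimension and Convexity}
Throughout, $\dim$ is the topological dimension. We use the following facts about
separable metric spaces \cite{HW}.
\begin{enumerate}[(D1)]
\item Dimension is invariant under homeomorphisms and does not increase on passing
to a subset. A countable union of closed subsets of dimension at most $r$ has
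dimension at most $r$.
\item $\dim(A\cup B)\le\dim A+\dim B+1$.
\item A subset of $\R^k$ has dimension $k$ if and only if it has an interior point.
\item Finite products of zero-dimensional spaces are zero-dimensional. A compact
zero-dimensional space splits into finitely many disjoint compact sets of
arbitrarily small diameter.
\end{enumerate}
We also use Alexandrov's theorem \cite[Theorem 13.51]{RW}: a finite convex function
on an open convex set has a second-order expansion at almost every point. The next
lemma is the case of polynomials of degree one in a theorem of \cite{ABLP}.

\begin{lemma}[\cite{ABLP}]\label{ablp}
If a continuous function $\psi:[0,1]\to\R$ agrees with each affine function at only
finitely many points, then $\psi$ is convex or concave on some nondegenerate
subinterval.
\end{lemma}

Given $k\ge1$, let $\xi_i:=(1,i,\dots,i^{k-1})\in\Z^k$ for $i=1,\dots,2k-1$. Any
$k$ of these vectors are linearly independent. Hence there is $\kappa_0>0$ with
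\begin{equation}\label{frame}
\sum_{i\in\mathcal I}\langle\xi_i,h\rangle^2\ge\kappa_0\|h\|^2
\qquad\text{whenever }|\mathcal I|\ge k,\ h\in\R^k.
\end{equation}
For a closed set $F\subseteq\R$ define the closed set
$$X(F):=\{y\in\R^k\mid\langle\xi_i,y\rangle\in F\text{ for at least $k$ indices }i\}.$$

\begin{lemma}\label{ridge}
If $y\notin X(F)$, then $\langle\xi_i,y\rangle\notin F$ for at least $k$ indices
$i$. If $F$ is nowhere dense, then $\dim X(F)\le0$.
\end{lemma}
\begin{proof}
The first assertion holds because there are $2k-1$ indices. The set $X(F)$ is a
finite union of images of $F^k$ under linear isomorphisms, so the second follows
from (D3), (D4) and (D1).
\end{proof}

\section{Sets with Empty Second-Order Tangent Sets}
A periodic function cannot have a positive definite Hessian everywhere. We first
show that a combination of two periodic Hessians with a variable coefficient can
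be positive definite, with one of the two only slightly negative.

\begin{lemma}\label{block}
There are $\Z^k$-periodic $C^\infty$ functions $a,b,\chi:\R^k\to\R$ such that
$0\le\chi\le1$ and
$$\nabla^2a(y)\succeq-I,\qquad\nabla^2a(y)+\chi(y)\nabla^2b(y)\succeq9I
\qquad\forall y\in\R^k.$$
\end{lemma}
\begin{proof}
Put $B:=10/\kappa_0$ and $\varepsilon:=1/\sum_i\|\xi_i\|^2$. Choose a nonempty,
closed, nowhere dense, $1$-periodic set $F\subset\R$ such that $[0,1]\setminus F$
has measure at most $\varepsilon/B$. We regard periodic sets and functions as
living on the flat torus $\R^k/\Z^k$. There $X(F)$ is compact, and it is
zero-dimensional by Lemma \ref{ridge} and (D1). By (D4) it lies in a union $O$ of
pairwise disjoint open sets $O_1,\dots,O_r$ of diameter less than $1/4$.

Let $F_\rho:=\{s\mid\dist(s,F)\le\rho\}$. As $\rho\downarrow0$, the compact sets
$X(F_\rho)$ decrease to $X(F)$. Fix $\rho>0$ with $X(F_\rho)\subseteq O$. Take a
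smooth $1$-periodic $\zeta:\R\to[0,B]$ with $\zeta=0$ on $F$ and $\zeta=B$ outside
$F_\rho$. Its mean $\bar\zeta$ is at most $\varepsilon$. Let $H$ be a $1$-periodic
function with $H''=\zeta-\bar\zeta$, and put
$a(y):=\sum_iH(\langle\xi_i,y\rangle)$. Then
$$\nabla^2a(y)(h,h)\ge\sum_i\zeta(\langle\xi_i,y\rangle)\langle\xi_i,h\rangle^2-\|h\|^2.$$
Thus $\nabla^2a\succeq-I$ everywhere. By Lemma \ref{ridge} and \eqref{frame},
$\nabla^2a\succeq9I$ outside $X(F_\rho)$.

Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $X(F_\rho)$ and with
compact support in $O$. Each $O_l$ lies in a Euclidean coordinate patch of the
torus, so it carries a quadratic function with Hessian $10I$. Multiply these
functions by a smooth cutoff that has compact support in $O$ and equals $1$ near
the support of $\chi$, and call the result $b$. Then $\chi\nabla^2b=10\chi I$,
which gives the second inequality both on and outside $X(F_\rho)$.
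\end{proof}

We now superpose rescaled copies of these functions. The aim is that, at each point
and each scale, some convex combination of $u_1$ and $u_2$ is very convex. The next
copy of $b$ has a large Hessian, but we insert it so that it nearly cancels in that
combination. At the next scale the weights shift by a small multiple of $\chi$, and
this copy increases the convexity.

\begin{theorem}[A Pair with Superquadratic Remainder]\label{main}
Let $k\ge1$.
\begin{enumerate}[{\rm(i)}]
\item For every admissible modulus $\omega$ there is a $\Z^k$-periodic mapping
$u=(u_1,u_2):\R^k\to\R^2$ of class $C^{1,\omega}$ such that
\begin{equation}\label{super}
\inf_{y\in\R^k}\frac{\max\{R_{u_1}(y,h),R_{u_2}(y,h)\}}{\|h\|^2}\to\infty
\qquad\text{as }h\to0.
\end{equation}
\item If $\omega(t)=t^\gamma$ with $0<\gamma<1$, then $u$ can be chosen so that,
for some $\mu,\delta,t_0>0$, inequality \eqref{intro} holds for all $y\in\R^k$ and
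$\|h\|\le t_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $a,b,\chi$ from Lemma \ref{block}. Let $L\ge1$ bound their absolute values and
the norms of their gradients and Hessians. Put
$$\eta:=\frac1{6L},\qquad\tau:=\frac{\eta^2}{2L},\qquad
\Lambda:=\frac{64L}{\tau\eta},\qquad\Gamma:=\frac2\eta.$$
Note that $\tau\Lambda\ge1$ and $\eta\Lambda\ge4$. Let $N_0=1$, and let
$N_j\ge\Lambda N_{j-1}$ be integers, to be specified in Step 3. For $j\ge1$ define
$$a_j(y):=\frac{a(N_jy)}{N_j^2},\quad b_j(y):=\frac{b(N_jy)}{N_j^2},\quad
\chi_j(y):=\chi(N_jy),\quad s_j:=\sum_{i=1}^{j-1}\eta^i\chi_i.$$
Then $0\le s_j\le1$. For a constant $\sigma\in[0,1]$ put
$$c_j:=\eta^{-j}(\sigma-s_j),\qquad\varphi_j:=a_j+c_jb_j,\qquad
\Phi_\sigma:=\sum_{j\ge1}2^j\varphi_j.$$

\emph{Step 1: derivative bounds.} Since $\eta\Lambda\ge2$, summing geometric series
gives $\|\nabla s_j\|\le2L\eta^{j-1}N_{j-1}$ and
$\|\nabla^2s_j\|\le2L\eta^{j-1}N_{j-1}^2$. As $2L/\eta=\eta/\tau$, we obtain
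\begin{equation}\label{dc}
\|\nabla c_j\|\le\frac\eta\tau N_{j-1}\le\eta N_j,\qquad\|\nabla^2c_j\|\le\eta N_j^2.
\end{equation}
The product rule now yields, for every $z\in\R^k$,
\begin{gather}
\|\nabla\varphi_j(z)\|\le L(2+|c_j(z)|)/N_j,\label{d1}\\
\|\nabla^2\varphi_j(z)-\nabla^2a(N_jz)-c_j(z)\nabla^2b(N_jz)\|\le3L\eta=\tfrac12.\label{d2}
\end{gather}
Because $|c_j|\le\eta^{-j}$, the function $2^j\varphi_j$ and its gradient are
bounded by $3L\Gamma^j/N_j$, and its Hessian is bounded by $3L\Gamma^j$. Since
$N_j\ge(2\Gamma)^j$, the series defining $\Phi_\sigma$ converges in $C^1$, and
\begin{equation}\label{mod}
\|\nabla\Phi_\sigma(y)-\nabla\Phi_\sigma(y')\|\le
6L\sum_{j\ge1}\Gamma^j\min\{\|y-y'\|,1/N_j\}.
\end{equation}
Set $u_1:=\Phi_0$ and $u_2:=\Phi_1$. These functions are periodic, and
$\Phi_\sigma=(1-\sigma)u_1+\sigma u_2$ because each $\varphi_j$ is affine in $\sigma$.

\emph{Step 2: the lower bound.} We claim that for all $J\ge1$ and $y\in\R^k$,
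\begin{equation}\label{claim}
\max\{R_{u_1}(y,h),R_{u_2}(y,h)\}\ge2^J\|h\|^2\qquad
\text{if }\ \frac{\tau}{N_{J+1}}<\|h\|\le\frac\tau{N_J}.
\end{equation}
Fix such $J$, $y$ and $h$, and put $t:=\|h\|$. Choose the constant
$\sigma:=s_{J+1}(y)$. It suffices to prove $R_{\Phi_\sigma}(y,h)\ge2^Jt^2$. Below,
$z$ is any point of the segment $[y,y+h]$.

(a) Let $j\le J$. We have $c_j(y)=\chi_j(y)+\sum_{i=j+1}^J\eta^{i-j}\chi_i(y)$, so
$|c_j(y)-\chi_j(y)|\le2\eta$. By \eqref{dc}, $c_j-\chi_j$ is Lipschitz with constant
$2LN_J$. It therefore varies by at most $2L\tau\le\eta$ on the segment, and
$L|c_j(z)-\chi_j(z)|\le3L\eta=\frac12$. Lemma \ref{block} and \eqref{d2} give
$\nabla^2\varphi_j(z)\succeq8I$. Hence $R_{\varphi_j}(y,h)\ge4t^2$.

(b) Let $j=J+1$. Here $c_j(y)=0$, so $|c_j(z)|\le\eta N_Jt/\tau\le\eta$ by
\eqref{dc}. Lemma \ref{block} and \eqref{d2} give
$\nabla^2\varphi_j(z)\succeq-(1+\frac16+\frac12)I\succeq-2I$. Hence
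$R_{\varphi_j}(y,h)\ge-t^2$.

(c) Let $j=J+1+l$ with $l\ge1$. By (b) and $\eta\le\frac16$,
$$|\sigma-s_j(z)|\le\eta^{J+1}|c_{J+1}(z)|+\sum_{i\ge J+1}\eta^i\le2\eta^{J+1},$$
so $|c_j(z)|\le2\eta^{-l}$. Also $1/N_j\le\Lambda^{-l}t/\tau$. By \eqref{d1},
$$|R_{\varphi_j}(y,h)|\le2t\max_z\|\nabla\varphi_j(z)\|\le
\frac{8L}\tau(\eta\Lambda)^{-l}t^2.$$
Summing over $l$, we get
$$\sum_{j\ge J+2}2^j|R_{\varphi_j}(y,h)|\le
2^{J+1}\cdot\frac{8L}\tau\cdot\frac4{\eta\Lambda}\,t^2=2^Jt^2.$$

Discard the nonnegative terms with $j<J$. Then (a)--(c) give
$R_{\Phi_\sigma}(y,h)\ge2^J(4-2-1)t^2$. This proves \eqref{claim}, and hence
\eqref{super}.

\emph{Step 3: choice of the frequencies.} For (i), take $N_j\ge\Lambda N_{j-1}$ so
large that $6L\Gamma^jt\le2^{-j}\omega(t)$ for $0<t\le1/N_j$. Since $\omega$ is
nondecreasing, $6L\Gamma^j\min\{t,1/N_j\}\le2^{-j}\omega(t)$ for all $t>0$. By
\eqref{mod}, $u$ is of class $C^{1,\omega}$.

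For (ii), take $N_j=N^j$, where $N\ge\Lambda$ is an integer with
$N^{1-\gamma}\ge2\Gamma$. From $\min\{t,1/N_j\}\le t^\gamma N_j^{\gamma-1}$ and
\eqref{mod} we see that $u$ is of class $C^{1,\gamma}$. Put $\delta:=\log2/\log N$.
In \eqref{claim} we have $2^{J+1}=N_{J+1}^\delta>(\tau/\|h\|)^\delta$. So
\eqref{intro} holds with $\mu=\tau^\delta/2$ and $t_0=\tau/N$.
\end{proof}

\begin{corollary}[Void Manifolds]\label{void}
Let $u:\R^k\to\R^2$ be as in Theorem \ref{main}.
\begin{enumerate}[{\rm(i)}]
\item The closed $C^{1,\omega}$ manifold
$M:=\{(y,u(y))\mid y\in\R^k\}\subset\R^{k+2}$ is void.
\item Let $G:\R^k\to\R^2$ be of class $C^2$, let $\varepsilon>0$ and put
$g:=G+\varepsilon u$. Let $S$ be any closed subset of $\{g_1\le0,\ g_2\le0\}$. Then
$T_S^2(x;d)=\emptyset$ whenever $x\in S$, $g(x)=0$, $\nabla g(x)d=0$ and $d\ne0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) A nonzero tangent direction at $x=(y,u(y))$ has the form $d=(e,\nabla u(y)e)$
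with $e\ne0$. An element of $T^2_M(x;d)$ would give $t_\nu\downarrow0$ and
$h_\nu=t_\nu e+O(t_\nu^2)$ with $R_u(y,h_\nu)=O(t_\nu^2)$, contrary to \eqref{super}.

(ii) An element of $T^2_S(x;d)$ would give $h_\nu=t_\nu d+O(t_\nu^2)$ with
$$0\ge g_i(x+h_\nu)=\varepsilon R_{u_i}(x,h_\nu)+O(t_\nu^2),\qquad i=1,2,$$
again contrary to \eqref{super}.
\end{proof}

Part (ii) applies to any two constraints of a nonlinear program, whether they are
equalities or inequalities. The perturbation $\varepsilon u$ is arbitrarily small in
$C^{1,\omega}$. Note also that a compact $C^2$ arc with nonvanishing velocity meets
$M$ in a finite set, because an accumulation point would not be void. Thus the
property of the Cantor set in \cite{HK} is shared by manifolds of codimension two.

We next show that codimension two is the limit for all closed sets.

\begin{theorem}[Dimension Bound]\label{bound}
If $n\ge2$ and $S\subseteq\R^n$ is closed, then $\dim V(S)\le n-2$.
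\end{theorem}
\begin{proof}
Let $e_n$ be the last coordinate vector, and let $\pi:\R^n\to\R^{n-1}$ drop the last
coordinate. By \eqref{empty}, $V(S)$ is covered by the closed sets
$$S_j:=\{x\in S\mid\dist(x+te_n,S)\ge t^2\text{ for }|t|\le1/j\},\qquad j\ge1.$$
Write each $S_j$ as a countable union of compact sets $P$ of diameter at most $1/j$.
On such a set $\pi$ is injective, and hence a homeomorphism onto its image.

Suppose that $\dim V(S)\ge n-1$. By (D1) and (D3), some $\pi(V(S)\cap P)$ has an
interior point. Therefore $V(S)$ contains an arc
$$x(s)=(y_0+se,\psi(s)),\qquad s\in[0,1],$$
with $e\ne0$ and $\psi$ continuous. Assume first that $\psi$ agrees with an affine
function of slope $\beta$ at infinitely many points. These accumulate at some $s_0$.
For one of the directions $d=\pm(e,\beta)$ we then have $x(s_0)+t_\nu d\in S$ with
$t_\nu\downarrow0$, so $x(s_0)$ is not void, a contradiction.

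Hence Lemma \ref{ablp} applies, and $\psi$ is convex or concave on a subinterval. By
Alexandrov's theorem, $\psi(s_0+t)=\psi(s_0)+\beta t+O(t^2)$ for some $s_0\in(0,1)$
and some $\beta$. With $d=(e,\beta)$ we get $\dist(x(s_0)+td,S)=O(t^2)$. By
\eqref{empty}, this again contradicts $x(s_0)\in V(S)$.
\end{proof}

The graph of a finite convex function has second-order tangents in all tangent
directions at almost every point, by Alexandrov's theorem. Even so, convexity does
not improve the bound. The example below extends to higher dimensions the device,
used in \cite{HK}, of a convex function with infinite second derivative on a
prescribed small set.

\begin{proposition}[Convex Sets]\label{convex}
For $n\ge2$ there is a convex $C^1$ function $\theta:\R^{n-1}\to\R$ whose epigraph
$K$ has the following property. Outside a subset of ${\rm bd}\,K$ of dimension at
most zero, every $x\in{\rm bd}\,K$ satisfies $T_K^2(x;d)=\emptyset$ for all nonzero
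$d$ in the tangent hyperplane. In particular, $\dim V({\rm bd}\,K)=n-2$.
\end{proposition}
\begin{proof}
Let $k=n-1$. Take decreasing dense open sets $U_j\subset\R$ of measure at most
$2^{-j}$. The sum $\zeta$ of their characteristic functions is integrable. Let $H$
satisfy $H'(s)=\int_0^s\zeta$, and put $\theta(y):=\sum_iH(\langle\xi_i,y\rangle)$.
Both $H$ and $\theta$ are convex and $C^1$. If $s\in U_j$, then $\zeta\ge j$ near
$s$, so $R_H(s,t)\ge jt^2/2$ for small $|t|$.

The set $Y:=\bigcup_jX(\R\setminus U_j)$ has dimension at most zero by Lemma
\ref{ridge} and (D1). Let $y\notin Y$. For each $j$, at least $k$ of the numbers
$\langle\xi_i,y\rangle$ lie in $U_j$. By \eqref{frame},
$R_\theta(y,h)\ge j\kappa_0\|h\|^2/2$ for small $h$. Thus
$R_\theta(y,h)/\|h\|^2\to\infty$. A second-order tangent to $K$ at $(y,\theta(y))$
in a direction $(e,\nabla\theta(y)e)\ne0$ would give $h_\nu=t_\nu e+O(t_\nu^2)$ with
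$R_\theta(y,h_\nu)\le O(t_\nu^2)$, which is impossible. In particular
$(y,\theta(y))\in V({\rm bd}\,K)$. Now (D2) gives $\dim V({\rm bd}\,K)\ge n-2$, and
Theorem \ref{bound} gives equality.
\end{proof}

\section{Optimality Conditions for Problem (\ref{P})}
In this section $n\ge3$, $\omega$ is an admissible modulus, and $M\subset\R^n$ is
the manifold of Corollary \ref{void}(i) with $k=n-2$.

\subsection{Dependence on the Hessian}
Consider problem \eqref{P} with $K=M$ and $g(x)=x$. Since $\nabla g$ is invertible,
all the constraint qualifications used in \cite{OYZ} hold. By \emph{the necessary
conditions of} \cite{OYZ} we mean the conclusions of Propositions 3.2, 3.4 and 4.1,
Theorems 4.2, 4.4 and 4.7, and Corollaries 4.10 and 4.11 there, in all directions to
which they apply. In these, the Hessian of $f$ occurs only through
$\nabla^2f(\bar x)(d,d)$, and only in assertions that are trivial or not made when
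the second-order tangent set is empty. As $M$ is void, \emph{these conditions depend
on $f$ only through $\nabla f(\bar x)$}.

For instance, every $\bar x\in M$ satisfies them for $f(x)=-\|x-\bar x\|^2$, of which
it is the strict global maximizer. The next theorem shows that the missing Hessian
also matters at the minimizer of a typical objective, where the gradient is nonzero.

\begin{theorem}[A Generic Gap]\label{gap}
Let $f$ be of class $C^2$ with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and put
$f_p:=f-\langle p,\cdot\rangle$. For all $p$ in a residual subset of $\R^n$:
\begin{enumerate}[{\rm(i)}]
\item $f_p$ has a unique global minimizer $\bar x$ on $M$, and
$\nabla f_p(\bar x)\ne0$;
\item for every $\varepsilon>0$, the point $\bar x$ satisfies the necessary
conditions of \cite{OYZ} for the objective $f_p-\varepsilon\|\cdot-\bar x\|^2$, but
it is not a local minimizer of this objective on $M$.
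\end{enumerate}
\end{theorem}
\begin{proof}
Let $v(p):=\min_Mf_p$, and let $A(p)$ be the set of minimizers. By the growth of $f$,
the mapping $A$ is upper semicontinuous with nonempty compact values. The function
$v$ is finite and concave, hence continuous. The elements of $-A(p)$ are
supergradients of $v$ at $p$. So the set $P_0:=\{p\mid A(p)\text{ is a singleton}\}$
contains all points of differentiability of $v$, and is residual.

Write $p=(p',p'')\in\R^{n-2}\times\R^2$ and
$$\phi_{p''}(y):=f(y,u(y))-\langle p'',u(y)\rangle.$$
This function is $C^1$, and it has superlinear growth because $u$ is bounded.

\emph{Step 1: for a dense set of $p''$, the function $\phi_{p''}$ is convex on no
open ball.} Suppose that $\phi_{p''}$ is convex on the same ball for three affinely
independent values of $p''$. Taking differences, we find that $u_1$ and $u_2$ are
differences of convex functions on that ball. By Alexandrov's theorem this
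contradicts \eqref{super}. Hence the values of $p''$ belonging to a given ball lie on
a line. It suffices to consider the countably many balls with rational center and
radius, and a countable union of lines in $\R^2$ has dense complement.

\emph{Step 2: the complement of $P_0$ is dense.} Otherwise $P_0$ has an interior
point $(p',p'')$ with $p''$ as in Step 1. Let $\phi:=\phi_{p''}$, and let $\phi^c$ be
its convex envelope. By superlinear growth, for each $y$ there is a finite convex
combination $y=\sum_i\beta_iy_i$ with $\phi^c(y)=\sum_i\beta_i\phi(y_i)$; see
\cite[Corollary 3.47]{RW}. Consequently, for every $q$, the functions
$\phi-\langle q,\cdot\rangle$ and $\phi^c-\langle q,\cdot\rangle$ have the same
minimum value, and the minimizers of the second are the convex combinations of the
minimizers of the first.

Let $\bar y$ minimize $\phi-\langle p',\cdot\rangle$. Since $\phi^c\le\phi$ with
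equality at $\bar y$, we have $\partial\phi^c(\bar y)=\{\nabla\phi(\bar y)\}=\{p'\}$.
By upper semicontinuity of $\partial\phi^c$, if $y$ is near $\bar y$ and
$q\in\partial\phi^c(y)$, then $(q,p'')\in P_0$. The point $y$ minimizes
$\phi^c-\langle q,\cdot\rangle$, so it is the unique minimizer of
$\phi-\langle q,\cdot\rangle$, and $\phi(y)=\phi^c(y)$. Thus $\phi$ is convex near
$\bar y$, contrary to the choice of $p''$.

\emph{Step 3: the residual set.} For $j\ge1$ let $P_j$ be the set of $p$ for which
there are $x,x'\in M$ with
\begin{equation}\label{pair}
0<\|x-x'\|<1/j,\qquad\max\{f_p(x),f_p(x')\}<v(p)+\|x-x'\|^2/j.
\end{equation}
This set is open. Each point of $P_0$ has a neighborhood on which $A(p)$ has diameter
less than $1/j$, and every $p\notin P_0$ in this neighborhood lies in $P_j$. By
Step 2 and the density of $P_0$, the set $P_j$ is dense. The set $\nabla f(M)$ is a
$C^1$ image of $\R^{n-2}$, hence a countable union of compact null sets. Therefore
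$\big(\bigcap_{j\ge0}P_j\big)\setminus\nabla f(M)$ is residual.

Let $p$ belong to this set. Then (i) holds. Take $x_j,x_j'$ as in \eqref{pair}. Both
are minimizing sequences, so they converge to $\bar x$. After exchanging $x_j$ and
$x_j'$ if necessary, $\|x_j-\bar x\|\ge\|x_j-x_j'\|/2>0$. Hence
\begin{equation}\label{flat}
0\le f_p(x_j)-f_p(\bar x)<\frac4j\|x_j-\bar x\|^2.
\end{equation}
So $\bar x$ is not a local minimizer of $f_p-\varepsilon\|\cdot-\bar x\|^2$. The
necessary conditions hold for this objective because they hold for $f_p$, which has
the same gradient at $\bar x$.
\end{proof}

\begin{remark}\rm
``Residual'' cannot be replaced by ``of full measure''. For almost every $p$,
Alexandrov's theorem gives $\beta>0$ with
$v(p+q)\ge v(p)-\langle q,\bar x\rangle-\beta\|q\|^2$ for small $q$. Taking
$q=(x-\bar x)/(2\beta)$ yields $f_p(x)\ge f_p(\bar x)+\|x-\bar x\|^2/(4\beta)$ for
$x\in M$ near $\bar x$.
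\end{remark}

\begin{remark}\rm
Conclusion (ii) is impossible on the graph of a $C^{1,1}$ mapping $u$. Indeed, let a
$C^2$ objective $F$ have gradient orthogonal to the tangent space at
$\bar x=(\bar y,u(\bar y))$ and satisfy \eqref{N2} in all tangent directions. Then
$\phi(y):=F(y,u(y))$ is $C^{1,1}$ and $\nabla\phi(\bar y)=0$. Since
$R_u(\bar y,te)/t^2$ is bounded, \eqref{N2} gives
$\liminf_{t\downarrow0}(\phi(\bar y+te)-\phi(\bar y))/t^2\ge0$ for each unit vector
$e$. These quotients are Lipschitz in $e$, uniformly for small $t$. By compactness of
the unit sphere, $\bar x$ is a local minimizer of $F+\varepsilon\|\cdot-\bar x\|^2$
on the graph for every $\varepsilon>0$. Apply this to
$F=f_p-2\varepsilon\|\cdot-\bar x\|^2$.
\end{remark}

\subsection{Smoothness of the Data}
For the following statements, the arguments of \cite[Propositions 2.7 and 3.4]{OYZ}
need only a quadratic bound on the first-order remainders. We record this routine
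extension in order to locate the threshold.

\begin{proposition}[$C^{1,1}$ Data]\label{C11}
Let $f$ and $g$ be of class $C^{1,1}$, let $K$ be closed, and let $\bar x\in C$ and
$d\in T_C(\bar x)$.
\begin{enumerate}[{\rm(i)}]
\item Inclusion \eqref{chain} holds.
\item If $\bar x$ is a local minimizer in direction $d$ and $\nabla f(\bar x)d=0$,
then \eqref{N1} holds.
\item If MSCQ holds at $\bar x$ in direction $d$ and
$T^2_K(g(\bar x);\nabla g(\bar x)d)\ne\emptyset$, then $T^2_C(\bar x;d)\ne\emptyset$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $v\in T''_C(\bar x;d)$, with corresponding points
$x_\nu=\bar x+t_\nu d+\frac12t_\nu r_\nu v_\nu\in C$. The remainder
$R_g(\bar x,x_\nu-\bar x)$ is $O(t_\nu^2)$, hence $o(t_\nu r_\nu)$. Therefore
$$K\ni g(x_\nu)=g(\bar x)+t_\nu\nabla g(\bar x)d+
\tfrac12t_\nu r_\nu\big(\nabla g(\bar x)v+o(1)\big),$$
which proves (i). In case (ii), the same expansion gives
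$0\le f(x_\nu)-f(\bar x)=\frac12t_\nu r_\nu(\nabla f(\bar x)v+o(1))$ for large $\nu$.
Finally, MSCQ gives
$$\dist(\bar x+td,C)\le\kappa\dist(g(\bar x)+t\nabla g(\bar x)d,K)+O(t^2),$$
and (iii) follows from \eqref{empty}.
\end{proof}

\begin{theorem}[Failure Everywhere below $C^{1,1}$]\label{smooth}
Let $n\ge3$, let $\omega$ be an admissible modulus and let $K=\{0\}\subset\R^2$. There
is $g:\R^n\to\R^2$ of class $C^{1,\omega}$ such that $C\ne\emptyset$, $\nabla g$ is
surjective everywhere, and $\dist(x,C)\le\|g(x)\|$ for all $x$, with the following
property. For every $\bar x\in C$ and every nonzero $d\in T_C(\bar x)$, assertions
{\rm(i)} and {\rm(iii)} of Proposition \ref{C11} fail, and assertion {\rm(ii)} fails
for at least one of the objectives $f=\pm g_1,\pm g_2$.
\end{theorem}
\begin{proof}
Put $g(y,z):=z-u(y)$. Then $C=M$, $\nabla g$ is surjective, and
$\dist((y,z),M)\le\|z-u(y)\|$. Let $\bar x=(y,u(y))$ and $d=(e,\nabla u(y)e)$ with
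$e\ne0$. We have $\nabla g(\bar x)d=0$ and $T_K^2(0;0)=T''_K(0;0)=\{0\}$. Since $M$ is
void, (iii) fails.

Let $R(t):=R_u(y,te)$ and $r(t):=2\|R(t)\|/t$. As $t\downarrow0$, differentiability
gives $r(t)\to0$, and \eqref{super} gives $t/r(t)\to0$. Moreover,
$$\bar x+td+\tfrac12t\,r(t)\Big(0,\frac{R(t)}{\|R(t)\|}\Big)=(y+te,u(y+te))\in C.$$
Choose $t_\nu\downarrow0$ such that $r(t_\nu)\downarrow0$ and
$R(t_\nu)/\|R(t_\nu)\|$ converges to a unit vector $\bar z$. Then
$v:=(0,\bar z)\in T''_C(\bar x;d)$ and $\nabla g(\bar x)v=\bar z\ne0$, so (i) fails.

Each of the four objectives vanishes on $C$. So $\bar x$ is a global minimizer and
$\nabla f(\bar x)d=0$. For at least one of them $\nabla f(\bar x)v<0$, so (ii) fails.
\end{proof}

\section{Conclusion}
The set of void points of a closed subset of $\R^n$, $n\ge2$, has topological
dimension at most $n-2$, and for $n\ge3$ a whole manifold of this dimension can be
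void. On that manifold the asymptotic second-order tangent cone does not make up for
the lost Hessian, even for Baire-generic linear perturbations of a superlinear
objective. The same construction shows that \eqref{N1} and \eqref{chain} extend to
$C^{1,1}$ data but not to $C^{1,\omega}$ data for any admissible $\omega$. We have not
determined the largest exponent $\delta$ in \eqref{intro} for given $k$ and $\gamma$.

\end{document}
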